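# Linear Codes for Adversarial Wiretap Channels with a Public Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider wiretap channels over a prime field in which the eavesdropper knows the whole code, including the seed of the extractor. She adaptively chooses the order in which she observes the symbols and the channel state for each of them, subject to fixed state frequencies. The receiver's channel is fixed and memoryless. Linear codes are known to miss the secrecy capacity of the wiretap channel II, where some symbols are read without noise. We show that this obstacle disappears when every state has some noise, however little. Linear coset codes then reach the uniform-input rate $I(X;Y)-I(X;Z|Q)$ with semantic security and without symmetry assumptions. This is the secrecy capacity whenever the uniform input is optimal. For arbitrary states and a noiseless receiver, we give a single-letter formula for the exact rate of uniformly random linear hashing with a public seed. We also treat channels with memory that are preceded by weak independent noise. Decoding can be done in polynomial time if no output of the eavesdropper excludes an input.

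## 1 The Wiretap Channel with a Public Seed

In the wiretap channel of Wyner [1] and Csiszár and Körner [2], a message must reach the receiver but stay hidden from an eavesdropper who sees the codeword through another channel. A standard solution is linear: the sender picks a random preimage of the message under a seeded linear extractor and protects it with an error-correcting code [3–5].

Hänggi, Méndez Veiga and Wang [6] analyzed this scheme when an adversary selects the state of each channel use, for symmetric states with prescribed frequencies. They mention that the seed could be built into the devices. However, their proof needs the adversary's choice to be independent of the seed, so they transmit the seed last. They also ask what can be shown without symmetry.

With a built-in public seed, the scheme is one fixed linear code, and there is a known obstacle. In the wiretap channel II [7], the adversary reads a fraction $f$ of the bits. By reading the support of a light dual codeword she learns a parity of the message. Ruzomberka et al. [8] show that semantically secure linear codes have rate at most $\max\{1-2f,0\}$, while the capacity is $1-f$.

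Earlier positive results leave the class of fixed linear codes. Goldfeld, Cuff and Permuter [9] determine the capacity for prescribed state frequencies using unstructured codebooks. Chou [10] gives polynomial-time schemes for state sequences fixed in advance. For noiseless reads, [8] uses pseudolinear codes. Lin et al. [11] reach the optimal rate against non-adaptive readers with a fresh seed, and a constant fraction of it against adaptive readers with a nonlinear extractor.

We ask on which adversarial channels a fixed linear code is enough, and what it loses on the others.

### 1.1 Our Contribution

The input alphabet is $F=\mathbb Z/p$ with $p$ prime, and logarithms are to base $p$. State $q$ has frequency $f_q$. For a uniform input, let $I_q$ be its mutual information and $e_q$ the probability that its output determines the input. A state is *noiseless* if $e_q=1$ and *noisy* otherwise. Let $f_0$ be the total frequency of the noiseless states. Let $\bar h(x)$ be the $p$-ary entropy function for $x\le 1-1/p$, and $1$ for larger $x$. Define

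$$
I=\sum_q f_qI_q,\qquad E=\max_{0\le\theta_q\le f_q}\Big[\sum_q\theta_qe_q+u\,\bar h\Big(\frac{f_0}{u}\Big)\Big],\qquad u=1-\sum_q\theta_q. \tag{1}
$$

In $E$ and $u$, the index $q$ runs over the noisy states only, and the last term is $0$ if $u=0$. Since $e_q\le I_q$, we have $E\le I$ when $f_0=0$.

Our results are as follows. In each of them the adversary knows the seed, and security holds for worst-case messages.

- **The exact rate.** With a noiseless receiver, uniformly random linear hashing is secure below the rate $1-\max\{I,E\}$ and insecure above it. The positive part needs only a seed of $O(n)$ symbols, drawn once. Replacing the Gilbert–Varshamov bound in (1) by the true rate–distance function gives a converse for every linear map (Theorem 2).
- **Any noise suffices.** Let the receiver have a memoryless channel with uniform-input mutual information $I_R$. If $f_0=0$, linear schemes reach the rate $I_R-I$ against adaptive adversaries. No symmetry is needed (Theorem 3).
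- **Efficient decoding.** If no output of any state excludes an input, linear schemes reach this rate in polynomial time (Theorem 4).
- **Memory.** Suppose that the receiver is noiseless and that weak independent noise precedes the adversary's channel, which may have arbitrary memory. A public seed costs no rate as long as her choices and observations are described by a small enough multiple of $n^2$ symbols. The order $n^2$ is optimal (Theorem 1).

The main tool is Lemma 6. For almost all seeds it applies to exponentially many sources of sufficient min-entropy at once. If every single linear test has exponentially small bias, with any exponent, then the entire output is close to uniform. The usual XOR lemma loses a factor exponential in the output length. Noise supplies the small bias, and a stopping-time argument shows that an adaptive adversary cannot avoid the noise.

Several ingredients are known. Trevisan and Vadhan [12] used limited independence to handle families of sources with nonlinear functions. Lemma 4 is a variant of a moment bound of Pathegama and Barg [13]. Dhar and Dvir [14] give pointwise bounds for linear hashing of a single source. The damping of heavy Fourier coefficients by noise is used, for example, in [15,16]. Linearized polynomials replace random linear codes in [17].

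**Outline.** Section 2 describes the model and the scheme. Section 3 proves the security bound and applies it to channels with memory. Section 4 determines the rate, Section 5 adds efficient decoding, and Section 6 lists open questions.

## 2 Background and Previous Results

### 2.1 Notation

A *subdistribution* on $F^K$ is a function $\mu\ge0$ of total mass $|\mu|\le1$. Its largest value is $\|\mu\|_\infty$. With $\omega=\exp(2\pi i/p)$, put $\hat\mu(c)=\sum_x\mu(x)\omega^{c\cdot x}$. Parseval's identity gives

$$\sum_c|\hat\mu(c)|^2=p^K\sum_x\mu(x)^2\le p^K\|\mu\|_\infty. \tag{2}$$

We write $\mathrm H(\mu)$ for Shannon entropy, $|c|$ for Hamming weight, and $d(P,P')=\sum_\tau(P(\tau)-P'(\tau))_+$ for variational distance. A Hamming ball of radius $xn$ in $F^n$ has between $p^{n\bar h(x)-o(n)}$ and $p^{n\bar h(x)}$ elements.

All alphabets and state sets are finite, and $n$ is sufficiently large. Implied constants never depend on $n$ or on the adversary's strategy. Besides the Chernoff and Azuma inequalities, we use the following bound [18] for independent $Y_i\ge0$ and $y>0$:

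$$\Pr\Big[\sum Y_i\le\sum\mathbf EY_i-y\Big]\le\exp\Big(-\frac{y^2}{2\sum\mathbf EY_i^2}\Big). \tag{3}$$

### 2.2 Codes and Channels

Let $R_p(x)=\limsup_n k_n/n$, where $k_n$ is the largest dimension of a linear code in $F^n$ whose nonzero words all have weight greater than $xn$. The Gilbert–Varshamov bound states $R_p\ge1-\bar h$. The Plotkin bound gives $R_p(x)=0$ for $x\ge1-1/p$.

We use the classical concatenated codes [19,20]. For every small enough $\xi>0$ and all large lengths, there is a linear code over $F$ of rate at least $1-\xi$ that can be constructed, encoded and decoded from a fraction $\xi^4$ of errors in polynomial time. (Concatenate a Reed–Solomon code with a Gilbert–Varshamov code, both of rate $1-\xi/3$.)

The receiver's channel is memoryless and is not controlled by the adversary. The next lemma is standard.

**Lemma 1.** *Let $0<\delta<I_R$ and $\rho=\lceil(1-I_R+\delta)n\rceil$. Choose a linear surjection $S:F^n\to F^\rho$, a value $\sigma\in F^\rho$ and a word $X\in S^{-1}(\sigma)$ uniformly. A receiver who knows $S$ and $\sigma$ recovers $X$ except with probability $2^{-\Omega(n)}$.*

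*Proof.* The word $X$ is uniform and independent of $S$. List the words whose posterior probability given the channel output is at least $p^{-(1-I_R+\delta/2)n}$. The list has at most $p^{(1-I_R+\delta/2)n}$ elements and contains $X$ except with probability $2^{-\Omega(n)}$. Each other word has the syndrome of $X$ with probability at most $p^{-\rho}$. ∎

### 2.3 Modelling the Adversary

Each state $q\in\mathcal Q$ is a channel $W_q$ from $F$ to $\mathcal Z$.

**Definition 1.** An *adaptive strategy* takes $n$ steps. In each step the adversary chooses an unread position $i$ and a state $q_i$, based on everything she has seen, and receives $z_i\sim W_{q_i}(\cdot|x_i)$. In every run, each state $q$ is used $f_qn\pm n^{2/3}$ times. Her *view* $T$ is the list of her choices and outputs.

A state with constant output models a skipped symbol. Given $x$, the probability of a view is $\prod_iW_{q_i}(z_i|x_i)$ times a factor independent of $x$. Hence, for uniform $X\in F^n$, the posterior $\mu_T$ of $X$ is a product distribution. At most $(|\mathcal Q||\mathcal Z|)^n$ posteriors occur over all strategies.

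**Definition 2.** Fix a scheme, including its seed. Let $P^w_m$ be the law of the view for strategy $w$ and message $m$. Put

$$\epsilon_{sec}=\sup_w\max_{m,m'}d(P^w_m,P^w_{m'}).$$

Let $\epsilon_{cor}$ be the largest probability, over all messages, of a decoding error.

This is distinguishing security, which is equivalent to semantic security [3]. The strategy is chosen after the seed. We call a scheme *linear* if the codeword is an affine function of the message and of uniform randomness over $F$.

### 2.4 The Extractor and the Protocol

**Definition 3.** A random subspace $D\subseteq F^K$ of codimension $\rho$ is *$t$-spread* if

$$\Pr[c_1,\dots,c_j\in D]\le p^{-\rho j}$$

for all linearly independent $c_1,\dots,c_j$ with $j\le t$. A random linear surjection is *$t$-spread* if its kernel and its row space both are.

A uniformly random surjection is $t$-spread for every $t$. A shorter seed is obtained as follows. Identify $F^K$ with $\mathrm{GF}(p^K)$ and choose $s_0,\dots,s_{t-1}$ uniformly in this field. For $r\in F^{K-k}$, padded with zeros, let $Ar$ be the first $k$ coordinates of $\sum_{i<t}s_ir^{p^i}$. Set

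$$\mathrm{Ext}(r,y)=y+Ar,\qquad \mathrm{Inv}(m,r)=(r,\ m-Ar). \tag{4}$$

Both maps take $O(t)$ field multiplications. For $t=1$ this is the finite field extractor in systematic form.

**Lemma 2.** *The map $\mathrm{Ext}$ in (4) is $t$-spread.*

*Proof.* Let $r_1,\dots,r_j$ be linearly independent, with $j\le t$. The Moore matrix $(r_l^{p^i})_{l\le j,\,0\le i<j}$ is invertible, so $(Ar_1,\dots,Ar_j)$ is uniform.

Next let $b_1,\dots,b_j\in F^k$ be linearly independent, and let $r_1,\dots,r_j$ be arbitrary but not all zero. Expanding the $r_l$ in a basis of their span shows that $\sum_lb_l\cdot Ar_l$ is uniform. Thus every nontrivial linear function of $(A^\top b_1,\dots,A^\top b_j)$ is uniform, and so is this tuple.

The kernel is $\{(r,-Ar)\}$ and the row space is $\{(A^\top b,b)\}$. Independent vectors in them have independent $r$-parts and $b$-parts, respectively. The claim follows. ∎

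**Definition 4.** A *$(\delta,t)$-hash* is a composition $\mathrm{Ext}=\mathrm{Ext}_2\circ\mathrm{Ext}_1$ of independent $t$-spread surjections

$$F^K\to F^{k+\lceil\delta n\rceil}\to F^k,\qquad K\le n.$$

Its *test space* $D$ is the row space of $\mathrm{Ext}_1$.

Two maps of the form (4) give such a hash with at most $2tn$ seed symbols. A uniformly random surjection is also an example, because it has the law of a composition of two independent ones. For $\delta n\ge1$ and any fixed set $\Gamma\subseteq F^K$,

$$\Pr[D\cap\Gamma\not\subseteq\{0\}]\le|\Gamma|\,p^{k+2\delta n-K}. \tag{5}$$

**Protocol 1.** The hash and an injective affine encoder $\mathrm{ECC}:F^K\to F^n$ are chosen once and published.

1. The sender picks $v$ uniformly in $\mathrm{Ext}^{-1}(m)$ and transmits $\mathrm{ECC}(v)$.
2. The receiver decodes $v$ and outputs $\mathrm{Ext}(v)$.

The *uncoded* protocol has $K=n$ and $\mathrm{ECC}(v)=v$. It serves a noiseless receiver.

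**Lemma 3.** *In the uncoded protocol, fix a strategy and let $\bar P$ be the law of the view for uniform $X$. Suppose that $p^k\mu_\tau(\mathrm{Ext}^{-1}(m))\ge1-\eta(\tau)$ for all views $\tau$, where $\eta\ge0$. Then $d(P_m,\bar P)\le\mathbf E_{\bar P}\,\eta(T)$.*

*Proof.* By Bayes' rule, $P_m(\tau)=\bar P(\tau)\,p^k\mu_\tau(\mathrm{Ext}^{-1}(m))$. Sum $(\bar P-P_m)_+$ over $\tau$. ∎

## 3 Security Bound

By Lemma 3, we need a lower bound on the posterior mass of every fibre of the hash. We obtain it for many posteriors at once.

### 3.1 Sums over a Random Subspace

**Lemma 4.** *Let $D\subseteq F^K$ be $t$-spread of codimension $\rho$. Let $g:F^K\to[0,M]$ satisfy $p^{-\rho}\sum_cg(c)\le M$. Then, for $\gamma>0$,*

$$\Pr\Big[\sum_{c\in D}g(c)>Mp^{t+\gamma}\Big]\le p^{-t\gamma}.$$

*Proof.* The $t$-th moment of the sum is at most

$$\sum_{c_1,\dots,c_t}p^{-\rho\,\mathrm{rank}(c_1,\dots,c_t)}\prod_ig(c_i).$$

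Sum over $c_t,c_{t-1},\dots,c_1$ in turn. At most $p^{t-1}$ values of $c_i$ lie in the span of the earlier vectors, and each contributes at most $M$. The other values raise the rank and contribute at most $M$ in total. So the moment is at most $(Mp^t)^t$, and Markov's inequality applies. ∎

**Lemma 5.** *Take a $t$-spread surjection $F^{k+\Delta}\to F^k$, and let $g:F^{k+\Delta}\to[0,1]$ have mean at most $\eta$. Except with probability $p^{k+\Delta-t\gamma}$, the average of $g$ over every fibre is at most $p^{t+\gamma}\max\{p^{-\Delta},\eta\}$.*

*Proof.* For each $y\in F^{k+\Delta}$, apply Lemma 4 to the kernel and the function $g(y+\cdot)$, with $M=\max\{1,p^\Delta\eta\}$. ∎

In particular, let $k+\Delta\le n$, $\Delta=\Omega(n)$ and $\eta=2^{-\Omega(n)}$. Take for $\gamma$ a small multiple of $n$ and for $t$ a large constant. Then all fibre averages are $2^{-\Omega(n)}$, except with probability $p^{-n}$.

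### 3.2 A General Bound

**Lemma 6.** *Let $0<\alpha\le\delta$. Let $\mathcal F$ be a fixed family of subdistributions on $F^K$ with $\|\mu\|_\infty\le p^{-k-4\delta n}$. Suppose that*

$$\frac{8(\log|\mathcal F|+3n)}{\alpha n}\le t\le\frac{\alpha n}8.$$

*Except with probability $p^{-n}$, a $(\delta,t)$-hash has the following property. For every $\mu\in\mathcal F$,*

$$\max_{c\in D\setminus\{0\}}|\hat\mu(c)|\le p^{-\alpha n}\quad\Longrightarrow\quad\min_m\ p^k\mu(\mathrm{Ext}^{-1}(m))\ge|\mu|-p^{-\alpha n/2}. \tag{6}$$

*Proof.* Put $\gamma=\alpha n/8$ and $k_1=k+\lceil\delta n\rceil\le k+2\delta n$. Then $p^{t+\gamma}\le p^{\alpha n/4}$. Fix $\mu$ and let $g(c)=\min\{|\hat\mu(c)|^2,p^{-2\alpha n}\}$. This function does not depend on the hash. By (2),

$$p^{k_1-K}\sum_cg(c)\le p^{k_1}\|\mu\|_\infty\le p^{-2\alpha n}.$$

By Lemma 4, $\sum_{c\in D}g(c)\le p^{-7\alpha n/4}$ except with probability $p^{-t\gamma}$.

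Assume this bound and the hypothesis of (6). Let $\varphi(y)=p^{k_1}\mu(\mathrm{Ext}_1^{-1}(y))$. For uniform $y\in F^{k_1}$, Parseval's identity gives

$$\mathbf E_y(\varphi(y)-|\mu|)^2=\sum_{c\in D\setminus\{0\}}|\hat\mu(c)|^2\le p^{-7\alpha n/4}.$$

The deficit $(|\mu|-\varphi)_+$ therefore has mean at most $p^{-7\alpha n/8}$. It takes values in $[0,1]$ and does not depend on $\mathrm{Ext}_2$. By Lemma 5, its average over every fibre of $\mathrm{Ext}_2$ is at most $p^{-5\alpha n/8}$, except with probability $p^{n-t\gamma}$.

The average of $\varphi$ over $\mathrm{Ext}_2^{-1}(m)$ is $p^k\mu(\mathrm{Ext}^{-1}(m))$, so (6) follows. The total failure probability is at most $2|\mathcal F|p^{n-t\gamma}\le p^{-n}$. ∎

If $\log|\mathcal F|=O(n)$, a constant $t$ suffices for every fixed $\alpha>0$.

### 3.3 Example: Channels with Memory

In this subsection only, we replace Definition 1 by the following model. Each symbol of $X$ is independently replaced by a uniform symbol with probability $\varepsilon$, which gives $X'$. A strategy $w$ is an arbitrary channel $P^w(\tau|x')$. The set of strategies is fixed before the seed, and $w$ is selected afterwards.

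Let $\nu_\tau$ be the posterior of $X'$ for a uniform input. We make two assumptions.

1. At most $p^J$ different posteriors $\nu_\tau$ occur over all strategies and views.
2. For every strategy and a uniform input, $\Pr[\nu_T(X')>p^{-h_0n}]\le\eta$.

The second plays the role of the equipartition condition in [6]. The first holds with $J=O(n)$ for any fixed channel with memory that takes $n$ adaptively chosen controls from $\mathcal Q$ and returns $n$ outputs from $\mathcal Z$.

**Theorem 1.** *Let $0<\varepsilon<1$ and $0<R<h_0\le1$. There are $\delta,c_0>0$ with the following property. If assumptions 1 and 2 hold with $J\le c_0n^2$, and $k\le Rn$, then for some $t=O(1+J/n)$ the uncoded protocol with a $(\delta,t)$-hash has*

$$\epsilon_{sec}\le2\eta+2^{-\Omega(n)},$$

*except with probability $2^{-\Omega(n)}$ over the seed.*

*Proof.* Take $\delta=(h_0-R)/4$ and $\beta>0$ with $\bar h(\beta)\le\delta$. Put $\alpha=\min\{\delta,-\beta\log(1-\varepsilon)\}$ and $c_0=\alpha^2/128$. By (5), all nonzero words of $D$ have weight above $\beta n$, except with probability $p^{-\delta n}$.

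For uniform $X$, the difference $X-X'$ is independent of $(X',T)$. Its law $\phi$ satisfies $\hat\phi(c)=(1-\varepsilon)^{|c|}$. Thus $\mu_\tau=\nu_\tau*\phi$.

Obtain $\nu'_\tau$ from $\nu_\tau$ by setting all values above $p^{-h_0n}$ to zero, and let $\mu'_\tau=\nu'_\tau*\phi\le\mu_\tau$. Then $\|\mu'_\tau\|_\infty\le p^{-k-4\delta n}$ and $\mathbf E|\mu'_T|\ge1-\eta$. Also $|\hat\mu'_\tau(c)|\le p^{-\alpha n}$ on $D\setminus\{0\}$. Apply Lemma 6 with $t=\lceil8(J+3n)/(\alpha n)\rceil$, then Lemma 3 and the triangle inequality. ∎

The order $n^2$ cannot be improved. For each $k\times n$ matrix, include the channel with one output bit that tests whether $x'$ is within distance $2\varepsilon n$ of the kernel. Then $J\le n^2+1$, and assumption 2 holds with $\eta=2p^{-(1-h_0)n}$. The test belonging to the published matrix accepts message $0$ with probability $1-o(1)$. It accepts a uniform message with probability at most $p^{n\bar h(2\varepsilon)-k}$. So every linear map of rate above $\bar h(2\varepsilon)$ is broken.

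### 3.4 Smoothing

For product posteriors, we must pass from Shannon entropy to min-entropy. Cutting off the large probabilities can spoil the decay of the Fourier coefficients. We therefore exempt a random set of coordinates from the cut.

**Lemma 7.** *Let $\mu=\mu_1\otimes\dots\otimes\mu_N$ be a distribution on $(F^a)^N$, and let $0<\delta<1$. There is a subdistribution $\mu'\le\mu$ with*

$$|\mu'|\ge1-\exp(-\delta^2N/32),\qquad\|\mu'\|_\infty\le p^{-\mathrm H(\mu)+2\delta aN},$$

$$|\hat\mu'(c)|\le\exp\Big(-\delta\sum_i\big(1-|\hat\mu_i(c_i)|\big)\Big)\quad\text{for all }c.$$

*Proof.* Put each index into a set $\mathcal S$ independently with probability $\delta$. Define

$$\mu'(x)=\mu(x)\Pr_{\mathcal S}\Big[\sum_{i\notin\mathcal S}-\log\mu_i(x_i)\ge\mathrm H(\mu)-2\delta aN\Big].$$

If $\mu'(x)>0$, then $-\log\mu(x)\ge\mathrm H(\mu)-2\delta aN$. This gives the second bound.

For $X\sim\mu$, let $Y_i=-\mathbf 1[i\notin\mathcal S]\log\mu_i(X_i)$. Since $\Pr[Y_i\ge a+y]\le p^{-y}$, we have $\mathbf EY_i^2\le(a+\sqrt2/\ln p)^2\le16a^2$. Also $\sum\mathbf EY_i\ge\mathrm H(\mu)-\delta aN$. The first bound follows from (3).

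For fixed $\mathcal S$, the truncated measure is the product of $\bigotimes_{i\in\mathcal S}\mu_i$ and a subdistribution on the other coordinates. Hence

$$|\hat\mu'(c)|\le\mathbf E_{\mathcal S}\prod_{i\in\mathcal S}|\hat\mu_i(c_i)|=\prod_i\big(1-\delta(1-|\hat\mu_i(c_i)|)\big).\qquad∎$$

Because $p$ is prime, a distribution $\nu$ on $F$ that is not a point mass has $|\hat\nu(c)|<1$ for $c\ne0$. Finitely many single-symbol posteriors occur in Definition 1. We fix $\kappa\in(0,1]$ such that all those which are not point masses satisfy $|\hat\nu(c)|\le1-\kappa$ for $c\ne0$.

## 4 Achievable Rate

### 4.1 An Adaptive Adversary Cannot Avoid the Noise

Consider the positions read with a noisy state during the first $j$ steps. Let $A_j$ contain those whose output determined the symbol, and let $U_j$ contain the others.

The adversary wants some word of $D$ to have little support in $U_n$. She may change her target word after every unlucky read. We show that at any moment only few targets are close to completion.

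**Lemma 8.** *Let $R,\delta>0$ and $R+8\delta<1-E$. There is $\beta'>0$ such that the following holds for every large enough constant $t$ and every $k\le Rn$. Except with probability $2^{-\Omega(n)}$, the test space $D$ of a $(\delta,t)$-hash $F^n\to F^k$ satisfies, for uniform $X$ and every strategy,*

$$\Pr\big[\exists c\in D\setminus\{0\}:\ |\operatorname{supp}c\cap U_n|<\beta'n\big]\le2^{-\Omega(n)}.$$

*Proof.* There is a noisy state, since $E<1$. Let $\zeta>0$ be the minimum of $1-e_q$ over the noisy states. At most $\ell_0=\lfloor f_0n+|\mathcal Q|n^{2/3}\rfloor$ reads are noiseless. Put $\ell=\lceil\beta n\rceil$, with $\beta>0$ chosen below. For disjoint sets $A,U$ of positions define

$$\mathcal L(A,U)=\{c\in F^n:\ |\operatorname{supp}c\setminus A|\le\ell_0+\ell,\ \ |\operatorname{supp}c\cap U|\le\ell\}.$$

Call $(A,U)$ *small* if $|\mathcal L(A,U)|\le p^{(E+2\delta)n}$.

*The pairs that occur are small.* Suppose the noisy state $q$ has been used $\theta_qn$ times by step $j$, and put $u=1-\sum\theta_q$. Each newly read symbol is uniform given the past. By Azuma's inequality, except with probability $2^{-\Omega(n)}$, we have $|A_j|\le n(\sum\theta_qe_q+\delta)$ for all $j$. Counting the entries on $A_j$, on $U_j$ and on the other $un$ positions gives

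$$\frac1n\log|\mathcal L(A_j,U_j)|\le\sum_q\theta_qe_q+\delta+\bar h\Big(\frac\ell n\Big)+u\,\bar h\Big(\frac{\ell_0+\ell}{un}\Big).$$

Here $\theta_q\le f_q+o(1)$, and $u\bar h(x/u)$ is uniformly continuous for bounded $u,x\ge0$. So for a small enough constant $\beta$, the right-hand side is at most $E+2\delta$. In particular, $(\emptyset,\emptyset)$ is small.

*Properties of $D$.* By (5), except with probability $p^{-4\delta n}$, every nonzero word of $D$ has weight greater than $\ell_0+\ell$. Next apply Lemma 4, with $M=1$, to the indicator of $\mathcal L(A,U)$ for each of the at most $3^n$ small pairs. Take $\gamma=\zeta\ell/(64\ln p)$ and a large constant $t$. Except with probability $2^{-\Omega(n)}$,

$$|D\cap\mathcal L(A,U)|\le\exp(\zeta\ell/32)\quad\text{for all small }(A,U). \tag{7}$$

Fix such a $D$ and any strategy.

*The stopping time.* Suppose that all pairs $(A_j,U_j)$ are small and that a nonzero $c\in D$ has $|\operatorname{supp}c\cap U_n|<\zeta\ell/4$. The number $|\operatorname{supp}c\setminus A_j|$ starts above $\ell_0+\ell$, ends below $\ell_0+\ell/4$, and falls by at most one per step. So it equals $\ell_0+\ell$ at some step $j$. At that step $c\in\mathcal L(A_j,U_j)$. Afterwards, at least $\lceil\ell/2\rceil$ noisy reads fall in $\operatorname{supp}c$, and fewer than $\zeta\ell/4$ of the first $\lceil\ell/2\rceil$ of them enter $U_n$.

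Now fix $j$, the history up to step $j$, and $c$. Each later noisy read enters $U_n$ with conditional probability at least $\zeta$. The event just described therefore has conditional probability at most

$$\Pr\big[\mathrm{Bin}(\lceil\ell/2\rceil,\zeta)<\zeta\ell/4\big]\le\exp(-\zeta\ell/16).$$

The set $D\cap\mathcal L(A_j,U_j)$ is determined by this history. By (7), a union bound over its words and over $j$ gives $n\exp(-\zeta\ell/32)$. The lemma follows with $\beta'=\zeta\beta/4$. ∎

### 4.2 The Exact Rate

Let $E'$ be defined as $E$ in (1), with $1-R_p$ in place of $\bar h$ and a supremum in place of the maximum. Then $E'\le E$. Equality holds if the Gilbert–Varshamov bound is tight for linear codes over $F$.

**Theorem 2.** *Consider the uncoded protocol against the adaptive adversary of Definition 1, and let $0<R<1$.*

*(a) If $R<1-\max\{I,E\}$, there are constants $\delta,t$ such that, for $k\le Rn$, a $(\delta,t)$-hash has $\epsilon_{sec}\le2^{-\Omega(n)}$ except with probability $2^{-\Omega(n)}$.*

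*(b) If $R>1-\max\{I,E\}$ and $k\ge Rn$, a uniformly random linear surjection has $\epsilon_{sec}\ge1/3$ with probability $1-o(1)$.*

*(c) If $R>1-\max\{I,E'\}$ and $k\ge Rn$, every linear surjection has $\epsilon_{sec}\ge1/3$.*

*Proof.* (a) Choose $\delta$ with $R+8\delta<1-\max\{I,E\}$. Apply Lemma 7, with $a=1$, to every posterior with $\mathrm H(\mu_\tau)\ge(1-I-\delta)n$. This gives a family $\mathcal F$ with $\log|\mathcal F|=O(n)$. Its members satisfy

$$\|\mu'_\tau\|_\infty\le p^{-(1-I-3\delta)n}\le p^{-k-4\delta n}.$$

Let $\alpha=\min\{\delta,\delta\kappa\beta'/\ln p\}$. Take $t$ large enough for Lemmas 6 and 8, and fix a hash for which both conclusions hold.

Fix a strategy and let $X$ be uniform. A read in state $q$ leaves a posterior whose entropy has conditional mean $1-I_q$. By Azuma's inequality, $\mathrm H(\mu_T)\ge(1-I-\delta)n$ except with probability $2^{-\Omega(n)}$. By Lemmas 7 and 8, again except with probability $2^{-\Omega(n)}$,

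$$|\hat\mu'_T(c)|\le\exp(-\delta\kappa\beta'n)\le p^{-\alpha n}\quad\text{for all }c\in D\setminus\{0\}.$$

When both events occur, (6) gives $p^k\mu_T(\mathrm{Ext}^{-1}(m))\ge1-2^{-\Omega(n)}$ for every $m$. Lemma 3 proves (a).

(b) and (c). Let the message $M$ be uniform, so that $X$ is uniform. By convexity, $\epsilon_{sec}\ge\mathbf E\,d(P_M,\bar P)$. The right-hand side equals the expected distance from uniform of the posterior of $M$.

Suppose first that $R>1-I$, and use any fixed admissible state sequence. By the law of large numbers, with probability $1-o(1)$ the word $X$ lies in a list of size $p^{(1-I+o(1))n}$ determined by $T$. This size is $o(p^k)$, so $\epsilon_{sec}\to1$.

Otherwise $E>I$, and hence $f_0>0$. Choose $\theta$ for which the bracket in (1), or its analogue for $E'$, exceeds $1-R$. The adversary first reads $\lfloor\theta_qn\rfloor$ fixed positions with each noisy state $q$. This produces sets $A,U$ and leaves $n'=un+O(1)$ positions unread. With probability $1-o(1)$,

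$$|A|=n\sum\theta_qe_q+o(n),\qquad|U|=n\Big(1-u-\sum\theta_qe_q\Big)+o(n).$$

She looks for a nonzero word $c$ in the row space of $\mathrm{Ext}$ that vanishes on $U$ and has weight at most $f_0n'/u$ on the unread positions. If she finds one, she covers its unread support with her $f_0n+O(1)$ noiseless reads and uses the remaining states elsewhere. She then knows $c\cdot X$, a nontrivial linear function of $M$. The posterior of $M$ is then at distance at least $1-1/p\ge1/2$ from uniform. It remains to show that $c$ exists.

In case (b), the words of the required shape form $p^{(E-o(1))n}$ or more lines through the origin, if $\theta$ is a maximizer. This set is independent of $\mathrm{Ext}$. A given line lies in the row space with probability $(p^k-1)/(p^n-1)$, and these events are pairwise negatively correlated. The number of such lines in the row space thus has mean $2^{\Omega(n)}$ and variance at most its mean. By Chebyshev's inequality, $c$ exists with probability $1-o(1)$. By Markov's inequality, the attack succeeds with probability $1-o(1)$ for all but a fraction $o(1)$ of the maps.

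In case (c), the words of the row space that vanish on $U$ form a space of dimension at least

$$k-|U|\ge n'R_p(f_0/u)+\Omega(n).$$

Restrict this space to the unread positions. If the restriction is not injective, take $c$ in its kernel. Otherwise the definition of $R_p$ provides $c$. ∎

These attacks can read the symbols in their natural order. So the freedom to choose the order does not change the threshold in (a) and (b).

### 4.3 Example: Binary Channels with Selected Positions

Let $p=2$, and let the adversary use her best state on a fraction $f\in(0,1)$ of the positions.

*Wiretap channel II.* She reads these positions perfectly and sees nothing else. The threshold is $1-\bar h(f)$. For $f\ge1/2$, no linear map has positive rate.

*Slightly unreliable reads.* Let each of these reads instead be erased with probability $\varepsilon>0$. The threshold becomes $1-f(1-\varepsilon)$. For $f=0.6$, the rate of linear codes jumps from $0$ to more than $0.4$, however small $\varepsilon$ is.

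*Perfect reads and a noisy remainder* (the model of [21]). If the other positions pass through a binary symmetric channel with crossover probability $0<\varepsilon\le1/2$, the threshold is

$$\min\{(1-f)\bar h(\varepsilon),\ 1-\bar h(f)\}.$$

So linearity costs nothing for small $f$. If they instead pass through an erasure channel that delivers a bit with probability $e<1$, the choice $u=\min\{2f,1\}$ gives $E'\ge e+(1-e)u>I$. Then every linear map falls short of $1-I$, for every $f$.

### 4.4 Reaching Secrecy Capacity

**Theorem 3.** *Let the receiver's channel be memoryless and the adversary as in Definition 1. For $0<R<I_R-\max\{I,E\}$, there are linear schemes of rate at least $R$ with $\epsilon_{sec},\epsilon_{cor}\le2^{-\Omega(n)}$. In particular, if $f_0=0$, this holds for all $0<R<I_R-I$.*

*Proof.* Take $\delta>0$ with $R+2\delta<I_R-\max\{I,E\}$. Let $k=\lceil Rn\rceil$, and let $\rho$ be as in Lemma 1. Choose a surjection $(S,S'):F^n\to F^\rho\times F^k$ and a value $\sigma\in F^\rho$ uniformly. The sender transmits a uniform solution of $Sx=\sigma$, $S'x=m$. This is a linear scheme. Theorem 2(a), applied to $(S,S')$, gives secrecy for every $\sigma$.

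Let $g(x)$ be the decoding error probability of $x\in S^{-1}(\sigma)$. By Lemma 1 and Markov's inequality, $g$ has mean $2^{-\Omega(n)}$ for almost all $(S,\sigma)$. Given these, the restriction of $S'$ to $\ker S$ is a uniform surjection with a kernel of dimension $\Omega(n)$. By Lemma 5, with high probability every message has error probability $2^{-\Omega(n)}$. ∎

The adversary may draw her states independently according to $f$, since the result is admissible with probability $1-o(1)$. By [2], no scheme of any kind then exceeds the rate

$$\max_{P_{VX}}\big[I(V;Y)-I(V;Z|Q)\big].$$

Hence **linear schemes achieve the secrecy capacity whenever $f_0=0$ and uniform $V=X$ attains this maximum**. Optimality of the uniform input is also assumed in [6].

## 5 Efficient Decoding

The code in Theorem 3 has no known efficient decoder. A concatenated code has one, but the adversary may spend her best states on some inner blocks and decode them. Those blocks then act as noiseless symbols. They do little harm, because there are few ways to select long blocks.

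Call the states *positive* if, for all $q$ and $z$, the probability $W_q(z|x)$ is positive either for every $x$ or for none. We assume this throughout the section. Let $0<R<I_R-I$, and fix $\delta>0$ with $R+22\delta\le I_R-I$.

### 5.1 The Inner Code

For a block length $L$, put $\rho=\lceil(1-I_R+\delta)L\rceil$ and $a=L-\rho$. For large $L$ we have $a\ge(I_R-2\delta)L$.

An *observation* $o$ of a block records the state and output of each position read so far. Its *cost* $\iota(o)$ is the sum of $I_q$ over these reads. It is *light* if $\iota(o)\le a-8\delta L$. Let $\mu_o$ be the posterior of a uniform word of $F^L$. For an injective affine encoder $F^a\to F^L$, let $\lambda_o$ be the posterior of a uniform input to the encoder.

**Lemma 9.** *For all large $L$, there are such an encoder and a nonempty set $\Lambda\subseteq F^a$ with $|\Lambda|\le p^{3\delta L}$ that have the following properties.*

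*(i) The receiver's average error probability is $2^{-\Omega(L)}$.*

*(ii) Call $o$ bad if it is light and violates one of the bounds*

$$\mathrm H(\lambda_o)\ge a-\iota(o)-6\delta L,\qquad\max_{c\notin\Lambda}|\hat\lambda_o(c)|\le\tfrac12. \tag{8}$$

*For a uniform input and any adaptive way of reading the block, with no constraint on the states, the final observation is bad with probability $2^{-\Omega(L)}$.*

*Proof.* Choose a uniform surjection $S:F^L\to F^\rho$ in two stages, as in Definition 4 with $n=L$. Let $D$ be its test space. Let $\mathcal B$ be the ball of radius $\beta L$ around $0$, where $\beta>0$ and $\bar h(\beta)\le\delta$. By (5), $D\cap\mathcal B=\{0\}$ with high probability.

Call $o$ *typical* if it is light and $\mathrm H(\mu_o)\ge L-\iota(o)-\delta L$. By positivity, no single-symbol posterior is a point mass. So for typical $o$ and a constant $0<\alpha\le\delta$, Lemma 7 gives

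$$\|\mu'_o\|_\infty\le p^{-L+\iota(o)+3\delta L}\le p^{-\rho-4\delta L},\qquad|\hat\mu'_o(c)|\le p^{-\alpha L}\ \text{ for }c\notin\mathcal B.$$

We apply Lemma 6 to the fixed family of all subdistributions $\mu'_o(x)\mathbf 1[c\cdot x=y]$, with $o$ typical, $c\in F^L$ and $y\in F$. It has $p^{O(L)}$ members, including $\mu'_o$ itself. The Fourier coefficient of a member at $c'$ is

$$\frac1p\sum_{j\in F}\omega^{-jy}\,\hat\mu'_o(c'+jc).$$

If $c\notin D+\mathcal B$ and $c'\in D$, then $c'+jc\notin\mathcal B$ unless $c'=0$ and $j=0$. Such a member therefore satisfies the hypothesis of (6) and has mass at least $|\mu'_o|/p-p^{-\alpha L}$. So with high probability, for every coset $C=S^{-1}(\sigma)$ and every typical $o$,

$$p^\rho\mu'_o(C)\ge1-\xi,\qquad p^\rho\mu'_o(C\cap\{c\cdot x=y\})\ge\frac{1-\xi}p \tag{9}$$

for all $c\notin D+\mathcal B$ and all $y$, where $\xi=2^{-\Omega(L)}$.

By Lemma 1, we can fix $S$ and $\sigma$ so that both (9) and (i) hold. Let $v\mapsto x_0+Gv$ parametrize $C$, and put $\Lambda=G^\top(D+\mathcal B)$. The kernel of $G^\top$ is the row space of $S$, which has codimension $\lceil\delta L\rceil$ in $D$. Hence $|\Lambda|\le p^{3\delta L}$.

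Suppose that $o$ is typical and $p^\rho\mu_o(C)\le1+\delta$. By (9), a linear function outside $\Lambda$ takes each value with $\lambda_o$-probability at least $(1-2\delta)/p$. Its Fourier coefficient is thus at most $2\delta\le1/2$ in modulus. Moreover, $\lambda_o$ is a mixture that gives weight at least $1-2\delta$ to the normalized restriction of $\mu'_o$ to $C$. That restriction has min-entropy at least $a-\iota(o)-3\delta L-1$. Concavity of entropy gives the first bound in (8). So $o$ is not bad.

Finally, stop the reader just before any read that would make the observation cease to be light. Runs that end in a light observation are unchanged. Let $P_0$ and $P_C$ be the laws of the stopped view for a uniform word of $F^L$ and of $C$. Their ratio is $P_C/P_0=p^\rho\mu_o(C)$.

By Azuma's inequality, $o$ is typical except with $P_0$-probability $2^{-\Omega(L)}$. By (9), $d(P_0,P_C)\le2^{-\Omega(L)}$, so the same is true under $P_C$. Also,

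$$P_C\big[p^\rho\mu_o(C)>1+\delta\big]\le(1+1/\delta)\,d(P_0,P_C).$$

This proves (ii). ∎

### 5.2 The Concatenated Scheme

**Theorem 4.** *Let the receiver's channel be memoryless, and let the adversary of Definition 1 have positive states. For $0<R<I_R-I$, Protocol 1 can be realized as a linear scheme with $k=\lfloor Rn\rfloor$, a public seed of $O(n)$ symbols, and polynomial-time encoding and decoding. All but a fraction $2^{-\Omega(n)}$ of the seeds give $\epsilon_{sec},\epsilon_{cor}\le2^{-\Omega(n)}$.*

*Proof.* We choose the constant $L$ large in terms of $\delta$ and the channels, and then the constant $t$ large in terms of $L$. Leaving fewer than $L$ positions unused, we may assume $n=NL$.

Take an outer code from Section 2.2 with $\xi=L^{-2}$ and generator $G_0:F^K\to F^{aN}$. Its redundancy $\rho'=aN-K$ is at most $N/L$, so $K\ge(I_R-3\delta)n$. The encoder $\mathrm{ECC}$ applies the code of Lemma 9 to each of the $N$ blocks of $v_0+G_0v$. Here $v_0\in F^{aN}$ is uniform and is part of the seed. The $(\delta,t)$-hash consists of two maps of the form (4).

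*Correctness.* On average over $v_0$, the inner blocks fail independently, each with probability at most $L^{-8}/2$. The outer code corrects $L^{-8}N$ failed blocks. By the Chernoff and Markov inequalities, the error probability averaged over $v$ is $2^{-\Omega(n)}$ for all but a fraction $2^{-\Omega(n)}$ of the shifts $v_0$. Apply Lemma 5 to $\mathrm{Ext}_2$ and the error probability conditioned on $\mathrm{Ext}_1(v)$. This gives $\epsilon_{cor}\le2^{-\Omega(n)}$.

*Few blocks are bad.* Fix $v_0$. For any strategy, let $P_0$ be the law of the view when the $N$ inner inputs are independent and uniform. Their posterior is $\lambda_\tau=\bigotimes_i\lambda_{o_i}$.

Let $b(o)$ be the largest probability of ending in a bad observation, over all ways of continuing to read one block from $o$. A read changes only one $o_i$, and the law of its output depends on the past only through $o_i$ and the chosen position and state. So, for any set $\mathcal S$ of blocks, $\prod_{i\in\mathcal S}b(o_i)$ is a supermartingale. By Lemma 9, all blocks in $\mathcal S$ end bad with probability at most $2^{-\Omega(L)|\mathcal S|}$.

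Call a view *good* if at most $\delta N$ blocks are bad. For large $L$,

$$P_0[T\text{ is not good}]\le2^N2^{-\Omega(L)\delta N}\le2^{-N}.$$

*Entropy and bias.* The total cost of a view is at most $(I+\delta)n$. Every block that is not bad has $\mathrm H(\lambda_{o_i})\ge a-\iota(o_i)-8\delta L$. This follows from (8) for light blocks and is trivial for the others. So a good view has $\mathrm H(\lambda_\tau)\ge aN-(I+10\delta)n$. Lemma 7 gives $\lambda'_\tau\le\lambda_\tau$ with

$$\|\lambda'_\tau\|_\infty\le p^{-aN+(I+12\delta)n}\le p^{-k-4\delta n}.$$

At most $(I+9\delta)n/a$ blocks are not light. Let $\Gamma\subseteq(F^a)^N$ be the set of words with at most $(I+11\delta)n/a$ blocks outside $\Lambda$. This set does not depend on the view, and

$$|\Gamma|\le2^N|\Lambda|^Np^{(I+11\delta)n}\le p^{(I+15\delta)n}.$$

If $c\notin\Gamma$ and $\tau$ is good, at least $\delta N$ blocks are light, not bad, and have $c_i\notin\Lambda$. By (8) and Lemma 7,

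$$|\hat\lambda'_\tau(c)|\le\exp(-\delta^2N/2)=:p^{-\alpha n}.$$

Define a subdistribution on $F^K$ by $\psi_\tau(v)=\lambda'_\tau(v_0+G_0v)$. Then $\hat\psi_\tau(\bar c)$ is the average of $\omega^{-c\cdot v_0}\hat\lambda'_\tau(c)$ over all $c$ with $G_0^\top c=\bar c$. So $|\hat\psi_\tau|\le p^{-\alpha n}$ outside $G_0^\top\Gamma$. By (5), the test space of the hash contains no nonzero word of $G_0^\top\Gamma$, except with probability $p^{-\delta n}$.

There are $p^{O(n)}$ subdistributions $\psi_\tau$ over all strategies. By Lemma 6, for all but a fraction $2^{-\Omega(n)}$ of the hashes, every good $\tau$ and every $m$ satisfy

$$p^k\lambda_\tau\big(v_0+G_0\mathrm{Ext}^{-1}(m)\big)\ge\lambda_\tau(v_0+G_0F^K)-2\exp(-\delta^2N/32). \tag{10}$$

*Secrecy.* Let $\bar P$ be the law of the view in the real scheme with a uniform message. By Bayes' rule,

$$\bar P(\tau)=p^{\rho'}P_0(\tau)\,\lambda_\tau(v_0+G_0F^K),$$

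$$P_m(\tau)=p^{\rho'+k}P_0(\tau)\,\lambda_\tau\big(v_0+G_0\mathrm{Ext}^{-1}(m)\big).$$

Use (10) on good views and $\bar P\le p^{\rho'}P_0$ on the others. This gives

$$d(P_m,\bar P)\le p^{N/L}\big(2\exp(-\delta^2N/32)+2^{-N}\big).$$

The exponents in the parentheses do not depend on $L$. For large $L$ the bound is therefore $2^{-\Omega(N)}=2^{-\Omega(n)}$. ∎

## 6 Conclusion and Outlook

For a fixed memoryless receiver channel and prescribed state frequencies, a public linear code loses nothing against the uniform-input rate unless the adversary can read a positive fraction of the symbols without noise. If she can, formula (1) gives the exact loss of random linear hashing for a noiseless receiver.

Several questions remain open.

- Our seed is drawn at random once. We give no deterministic way to find or certify a good one.
- The constant $t$ grows as the gap to capacity or the noise shrinks. Our proofs do not cover Toeplitz hashing or the case $t=1$.
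- Theorem 4 needs positive states and a particular error-correcting code. We do not know which other codes can take its place.
- Parts (a) and (c) of Theorem 2 differ by the gap between the Gilbert–Varshamov bound and the best linear codes.
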